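# How well can one experiment compare two clusterings? A minimax design under pairwise interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Pouget-Abadie et al. (2018) proposed an experiment-of-experiments design for deciding which of two clusterings gives the less biased estimate of a treatment effect. We determine how far its precision can be improved. We assume monotone pairwise interference on an unknown network, many large clusters of equal size, and effects that are small relative to baseline variation. Our benchmark is the variance obtained by running each cluster-based experiment separately on the whole population.

If the two clusterings overlap little, the experiment-of-experiments design has worst-case mean squared error at least 4 times the benchmark, whatever estimator is used. A *veto design*, in which a quarter of the clusters of each clustering send their members to control, achieves 64/27. No design and estimator do better if the clusterings are also asymptotically independent and have equal baseline variances. For such clusterings we also find the exact optimum under unequal variances, and the minimax probability of choosing wrongly. With $K$ clusterings, the factor falls from $K^2$ to below $eK/2$, which is optimal to within 5.1% under the same conditions. The bounds apply to reserve price experiments in second-price auctions with at most two bidders.

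## 1 Introduction

Online platforms often randomize clusters of users, because treating one user can change the outcomes of others. The bias that remains depends on how much interference crosses cluster boundaries. An experimenter may have several plausible clusterings and no reliable picture of the interference network.

Pouget-Abadie et al. (2018) showed how an experiment can settle the choice. If interference is *monotone*, all cluster-based estimators err in the same direction, so their expectations rank their biases. To compare the expectations, the authors split the units at random into two arms and use one clustering in each. This adapts a design that Saveski et al. (2017) introduced for detecting interference, a version of which was later run at Airbnb (Holtz et al., 2020). The split has a cost: half of a unit's cluster-mates follow the other clustering, so the signal is halved. Pouget-Abadie et al. do not bound the power of their test.

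Later methods for choosing a clustering use a known network (Viviano et al., 2023; Eichhorn et al., 2024). Recent theories of optimal design concern causal effects under a specified exposure mapping (Kandiros et al., 2026; Karwa and Airoldi, 2026; Borusyak et al., 2026). To our knowledge, the best precision with which one experiment can compare given clusterings on an unknown network has not been determined.

We make three contributions, all in the model and asymptotic regime of Section 2.2. First, we give a design that estimates differences of biases without bias, for arbitrary balanced clusterings. Its assignment rule is the product rule of two-sided experiments (Bajari et al., 2021; Johari et al., 2022), with clusterings in place of the sides of a market. Second, we prove lower bounds over all designs and all estimators. For two clusterings with low overlap, the risk of our design cannot be reduced by more than a factor of 32/27. If they are also asymptotically independent, it cannot be reduced at all. Third, we show that the hard instances arise in reserve price experiments.

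The sharp constant uses a moment inequality for which we claim no priority. It extends the bound of Scarf (1958) to independent sums, and its extremal distributions were identified by Li and Prokhorov (2024). Related extremal problems concern the degree variance of graphs (Bell, 1992) and independent signals (He et al., 2021). We prove the form of the inequality that we use.

Section 2 presents the model, the design and the bounds. Section 3 treats auctions, and Section 4 evaluates the bounds numerically. The longer proofs are in Appendix A.

## 2 Theory

We first fix notation and the class of interference mechanisms. We then describe the veto design and state the lower bounds.

### 2.1 Cluster-based randomized designs

There are $N$ units with outcomes $Y_i(Z)$, where $Z\in\{0,1\}^N$. The total treatment effect is
$$\tau=\frac1N\sum_i\big(Y_i(\vec1)-Y_i(\vec0)\big).$$
We are given clusterings $\mathcal C_1,\dots,\mathcal C_K$, where $K\ge2$ and $\mathcal C_k$ has an even number $M_k$ of clusters of equal size. The $\mathcal C_k$-based design treats a uniformly random half of these clusters. Let $\hat\tau_k$ be the difference in means under this design, which is also the Horvitz–Thompson estimator. Let $\mu_k=\mathbb E\hat\tau_k$.

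We write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The matrix $A_k$ replaces each entry of a vector by its $\mathcal C_k$-cluster mean. The matrix $P_k$ does the same and then subtracts the overall mean. It is an orthogonal projection of rank $M_k-1$.

Suppose that $u$ is obtained from a fixed vector in the range of $P_k$ by permuting the clusters uniformly at random. By symmetry, $\mathbb E uu^\top$ is a multiple of $P_k$. Hence, for any matrix $G$ and vector $\alpha$,
$$\mathbb E\langle u,Gu\rangle=\|u\|^2\frac{\operatorname{tr}(P_kG)}{M_k-1},\qquad \mathbb E\langle u,\alpha\rangle^2=\|u\|^2\frac{\|P_k\alpha\|^2}{M_k-1}.\tag{1}$$

### 2.2 A monotone model of interference

**Definition 1.** An interference mechanism is *monotone pairwise* if
$$Y_i(Z)=\alpha_i+\sum_j\Gamma_{ij}Z_j+\sum_{j\ne i}\Lambda_{ij}\big(Z_i-\tfrac12\big)\big(Z_j-\tfrac12\big),$$
with $\Gamma_{ij}\ge0$ for $i\ne j$. It is *linear* if $\Lambda=0$.

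This covers every outcome $Y_i=\sum_{j\ne i}f_{ij}(Z_i,Z_j)$ in which each $f_{ij}$ is nondecreasing in $Z_j$. The linear case is a weighted version of the linear model of Pouget-Abadie et al. The experimenter knows none of $\alpha,\Gamma,\Lambda$, nor which entries are zero.

**Proposition 1.** *For a monotone pairwise mechanism,*
$$\mu_k=\frac{\operatorname{tr}(P_k\Gamma)}{M_k-1},\qquad \tau-\mu_k=\frac{M_k}{N(M_k-1)}\sum_{i,j:\ \mathcal C_k(i)\ne\mathcal C_k(j)}\Gamma_{ij}\ \ge0 .$$

*Proof.* We have $\hat\tau_k=2\langle u,Y\rangle$ with $u=2Z-1$. Terms of odd degree in $u$ have mean zero, which leaves $\mathbb E\langle u,\Gamma u\rangle$. Now apply (1) and $\tau=N^{-1}\sum_{ij}\Gamma_{ij}$. ∎

Thus $\Delta_{kl}=\mu_k-\mu_l$ is the reduction in bias from using $\mathcal C_k$ in place of $\mathcal C_l$.

**Definition 2.** The class $\mathcal F$ consists of the monotone pairwise mechanisms such that:

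1. $4\|P_k\alpha\|^2/(M_k-1)\le V_k$ for each $k$;
2. all row and column sums of $(|\Gamma_{ij}|+|\Lambda_{ij}|)$ are at most $g$;
3. $N^{-1}\sum_i\alpha_i^4\le B^4$.

By (1), the first condition bounds the variance that $\hat\tau_k$ would have in an A/A test with outcomes $\alpha$.

**Asymptotic regime.** Throughout, $K$ is fixed and $M\to\infty$. The ratios $M_k/M$ have finite positive limits, the products $MV_k$ are fixed and positive, and $N/M\to\infty$. We also assume
$$g\to0,\qquad g\sqrt M\to\infty,\qquad B\to\infty,\qquad B^2=o\big(\min\{N/M,\sqrt M\}\big).$$
Effects are therefore small relative to the baseline variation allowed between clusters, but they may be many standard errors in size.

A *procedure* draws one assignment $Z$ from any distribution, observes $Y(Z)$, and reports estimates $\hat\Delta_{kl}$. Its *risk* is
$$\sup_{\mathcal F}\ \frac1{K-1}\sum_{k<l}\mathbb E\big(\hat\Delta_{kl}-\Delta_{kl}\big)^2 .$$
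For $K=2$ this is the worst-case mean squared error. Our benchmark is $\sum_kV_k$, the corresponding variance bound for $K$ independent experiments on the whole population.

For $K=2$ we also consider procedures that select a clustering. Fix a separation $D$ with $D\sqrt M$ a positive constant. The *selection error* is the largest probability of selecting the more biased clustering, over mechanisms in $\mathcal F$ with $|\Delta_{12}|\ge D$.

### 2.3 A veto design

Fix veto rates $q_k>0$ with $\sum_kq_k=\frac12$. Write $p_k=1-q_k$ and $\Pi=\prod_kp_k$. To run the algorithm, round each $q_k$ to a multiple of $1/M_k$; this affects none of the limits.

> **Algorithm 1: Veto design**
>
> 1. Independently for each $k$, choose a uniformly random fraction $q_k$ of the clusters of $\mathcal C_k$ to cast a veto.
> 2. Assign a unit to treatment if and only if none of its $K$ clusters casts a veto.
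> 3. Flip each assignment independently with probability $\varepsilon=B\sqrt{M/N}$, and run the experiment.
> 4. Set $\tilde Y_i=Y_i/(2\varepsilon)$ for flipped units and $\tilde Y_i=Y_i/(2-2\varepsilon)$ for the others.
> 5. Let $d_k$ be the mean of $\tilde Y$ over the non-vetoing clusters of $\mathcal C_k$, minus its mean over the vetoing ones. Report
> $$\hat\Delta_{kl}=\frac{p_kd_k-p_ld_l}{(1-2\varepsilon)\Pi}.$$

The flips affect a vanishing fraction of the units, and serve only to remove $\Lambda$. In the linear model one can omit them, taking $\varepsilon=0$ and $\tilde Y=Y$.

**Theorem 1.** *For any clusterings as in Section 2.1, the estimates of Algorithm 1 are exactly unbiased under every monotone pairwise mechanism. In the regime of Section 2.2, their risk is at most $(1+o(1))R(q)$, where*
$$R(q)=\frac1{4\Pi^2}\sum_k\frac{p_k}{q_k}V_k .$$
*For $K=2$, selecting by the sign of $\hat\Delta_{12}$ has selection error at most $\Phi\big(-D/\sqrt{R(q)}\big)+o(1)$, where $\Phi$ is the standard normal distribution function.*

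We choose the rates by the rule
$$\frac{q_k^2}{1-q_k}\ \propto\ V_k,\qquad\sum_kq_k=\tfrac12 .\tag{2}$$
This has a unique solution, since $q^2/(1-q)$ is increasing. Let $R^*$ be the resulting value of $R(q)$.

If the $V_k$ are equal, then (2) gives $q_k=1/(2K)$. These equal rates can also be used when the $V_k$ are unknown. They always give
$$R(q)=\frac{K}{2\,(1-\frac1{2K})^{2K-1}}\sum_kV_k<\frac{eK}2\sum_kV_k .$$
For $K=2$, the factor multiplying $\sum_kV_k$ is $64/27$.

### 2.4 Lower bounds

Identical clusterings are trivial to compare, so a lower bound must assume that the clusterings differ.

**Definition 3.** The clusterings have *low overlap* if $\operatorname{tr}(P_kP_l)=o(M)$ for all $k\ne l$. They are *asymptotically independent* if
$$\max_{E_1,\dots,E_K}\left|\frac{|E_1\cap\dots\cap E_K|}{N}-\prod_k\frac{|E_k|}{N}\right|\to0,$$
where $E_k$ ranges over unions of clusters of $\mathcal C_k$.

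Two units drawn independently from the same random cluster of $\mathcal C_k$ share a cluster of $\mathcal C_l$ with probability $(1+\operatorname{tr}P_kP_l)/M_l$. Low overlap says that this probability tends to zero. The rows and columns of a grid satisfy both conditions, as does any fully crossed family of clusterings.

The *experiment-of-experiments design* assigns fixed fractions $f_1,\dots,f_K>0$ of the units to $K$ arms at random. Units in arm $k$ follow an independent draw of the $\mathcal C_k$-based design. The original proposal has $K=2$ and equal arms.

**Theorem 2.** *In the regime of Section 2.2, suppose that the clusterings have low overlap. Then the risk is at least $(1-o(1))R$ in each of the following cases.*

*(a) The design is the experiment-of-experiments design, the estimator is arbitrary, and $R=\sum_kV_k/f_k^2$. For equal arms, $R=K^2\sum_kV_k$.*

*(b) The procedure is arbitrary, and $R=(\sum_k\sqrt{V_k})^2$. This is at least $\frac{27}{32}R^*$ for $K=2$, and at least $\frac2eR^*$ for every $K$.*

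*(c) The procedure is arbitrary, the clusterings are also asymptotically independent, and $R=R^*$ for $K=2$, or $R=R^*/1.051$ for $K>2$.*

*For $K=2$, the selection error in each case is at least $\Phi(-D/\sqrt R)-o(1)$. All these bounds hold even if $\mathcal F$ is restricted to linear mechanisms with $\Gamma_{ii}\le0$.*

**Corollary 1.** *In the same regime, take two asymptotically independent clusterings with low overlap. The minimax risk over all designs and estimators is $(1+o(1))R^*$. The minimax selection error is $\Phi(-D/\sqrt{R^*})+o(1)$. The veto design with rates (2) attains both.*

To see where the constants come from, picture $Z$ as a binary matrix whose rows and columns are the two clusterings. In the hardest instances, the information about $\mu_1$ is proportional to the variance of the row means of $Z$. The information about $\mu_2$ is proportional to the variance of the column means.

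Under the experiment-of-experiments design, these means are near $\frac14$ or $\frac34$ equally often, with variance $16/256$. Under the veto design, they are near $0$ a quarter of the time and near $\frac34$ otherwise, with variance $27/256$. No binary matrix makes both variances larger. This follows from the next inequality.

**Lemma 1.** *Let $q_k>0$ and $\sum_kq_k=\frac12$. If $X_1,\dots,X_K$ are independent, with mean zero and $\operatorname{Var}X_k\le p_kq_k$, then*
$$\mathbb E|X_1+\dots+X_K|\le\rho_K\Pi,$$
*where $\rho_2=1$ and $\rho_K=1.025$ for $K>2$.*

Centered Bernoulli$(q_k)$ variables give the value $\Pi$. Li and Prokhorov (2024) state that such two-point laws are extremal for every $K$. We have not verified their reduction to two-point laws and do not use it. Granting their statement, our proof gives Theorem 2(c) with 1 in place of 1.051.

## 3 Application to reserve price experiments

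Consider truthful bidders without budget constraints who take part in several second-price auctions. In each auction, a bidder faces a personalized reserve that is weakly higher under treatment. Bids below their reserves are discarded. The highest remaining bidder wins, and pays the larger of her reserve and the next remaining bid. A bidder's outcome is her total utility minus a known centering constant $c$.

Call a bid *vulnerable* if it meets its control reserve but not its treatment reserve.

**Theorem 3.** *If every bidder has at most one rival with a vulnerable bid in each auction, then the mechanism is monotone pairwise. Moreover, Theorems 1 and 2 and Corollary 1 remain true when $\mathcal F$ is restricted to markets with at most two bidders per auction, for a suitable $c$.*

*Proof.* In one auction, the utility of bidder $i$ with value $v_i$ is
$$\big(v_i-\max\{\text{her reserve},\ \text{highest remaining rival bid}\}\big)_+ .$$
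Under the hypothesis, this depends on $Z_i$ and at most one other $Z_j$, and it is nondecreasing in $Z_j$. Summing over auctions proves the first claim.

Upper bounds pass to subclasses. For the lower bounds, it suffices to realize every linear mechanism in $\mathcal F$ with $\Gamma_{ii}\le0$. Take $c=BN^{1/4}+g$, so that $c+\alpha_i\ge g$. We use two kinds of auction.

- For each $i$, there is an auction in which $i$ bids alone, with value $c+\alpha_i$. Her reserve is $0$ in control and $-\Gamma_{ii}$ in treatment. Her utility is $c+\alpha_i+\Gamma_{ii}Z_i$.
- For each $i\ne j$, there is an auction in which $i$ has value $\Gamma_{ij}$ and reserve $0$. Bidder $j$ has value $\Gamma_{ij}+1$, a control reserve equal to her value, and a higher treatment reserve. The utility of $j$ is always zero, and that of $i$ is $\Gamma_{ij}Z_j$.

The total utility of $i$ is $c+\alpha_i+\sum_j\Gamma_{ij}Z_j$, as required. ∎

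## 4 Numerical comparison

The table evaluates our asymptotic bounds for equal $V_k$, as multiples of the benchmark $\sum_kV_k$. The entries come from the formulas above; we report no simulations. All lower bounds assume low overlap.

| $K$ | Experiment of experiments, at least | Veto design, at most | Any procedure, independent clusterings, at least | Any procedure, at least |
|---|---|---|---|---|
| 2 | 4 | 64/27 | 64/27 | 2 |
| 3 | 9 | 3.74 | 3.55 | 3 |
| 5 | 25 | 6.46 | 6.13 | 5 |
| 10 | 100 | 13.3 | 12.6 | 10 |

For two clusterings, the veto design reduces the risk by at least 40%. At a separation where its bound on the selection error is 5%, the selection error of the experiment-of-experiments design exceeds 10%.

The gain can be larger with unequal variances. If $V_1=24V_2$, then (2) gives $q=(0.4,0.1)$ and $R^*<1.61\,V_1$. The experiment-of-experiments design has asymptotic risk above $4.16\,V_1$ with equal arms, and above $2.44\,V_1$ with any arm sizes.

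## 5 Discussion

We found the exact asymptotic cost of comparing two independent, low-overlap clusterings in one experiment under pairwise interference. Splitting the units into arms loses precision that no estimator can recover. Letting both clusterings act on every unit through vetoes is optimal.

Several questions remain. For correlated pairs with low overlap, our bounds differ by a factor of up to 32/27. For pairs with high overlap we have no lower bound, and coordinating their vetoes may help. The constants may also change when effects are as large as the baseline variation. Finally, a bidder who faces two vulnerable rivals in one auction can have a utility that is not pairwise, and Theorem 1 does not cover that case.

## A Proofs

### A.1 Proof of Theorem 1

Let $U_k$ be the indicator vector of units whose $\mathcal C_k$-cluster casts no veto. Let $u_k=(U_k-p_k)/(p_kq_k)$. Then $d_k=\langle u_k,\tilde Y\rangle$ and $\|u_k\|^2=1/(p_kq_k)$. Let $Z^\circ$ be the entrywise product of the $U_k$, and let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero.

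*Expectation.* Given the vetoes, the weight in $\tilde Y_i$ turns $Z_i$ into a fair coin that is independent of the other assignments. Hence
$$\mathbb E[\tilde Y\mid\text{vetoes}]=\alpha+e+(1-2\varepsilon)\Gamma^\circ Z^\circ,\qquad e_i=\tfrac12\Gamma_{ii}+\varepsilon\sum_{j\ne i}\Gamma_{ij}.$$
Since $\mathbb E[Z^\circ\mid U_k]=(\Pi/p_k)U_k$, equation (1) gives
$$\frac{p_k\,\mathbb Ed_k}{(1-2\varepsilon)\Pi}=\frac{\operatorname{tr}(P_k\Gamma^\circ)}{M_k-1}=\mu_k-\frac{\operatorname{tr}\Gamma}N .$$
The last step uses that $P_k$ has constant diagonal $(M_k-1)/N$. The term $\operatorname{tr}\Gamma/N$ cancels in differences, so the estimates are unbiased.

*Variance from the flips.* Condition on the vetoes, and write $\tilde Y_i=\psi_iY_i$. Resampling the flip of unit $j$ changes it with probability at most $2\varepsilon$. When it does change, $d_k$ changes by at most
$$O(1/N)\Big[\frac{|\alpha_j|+g}{\varepsilon}+\sum_{i\ne j}\psi_i\big(|\Gamma_{ij}|+|\Lambda_{ij}|\big)\Big].$$
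The last sum is independent of flip $j$ and has second moment at most $g^2/\varepsilon$. The Efron–Stein inequality bounds the conditional variance of $d_k$ by $O\big((B^2+g^2)/(\varepsilon N)\big)=o(1/M)$.

*Variance from the effects.* Consider $\langle u_k,e+(1-2\varepsilon)\Gamma^\circ Z^\circ\rangle$. Exchanging a vetoing and a non-vetoing cluster of any clustering changes $u_k$ and $Z^\circ$ on $O(N/M)$ units. By the row and column bounds, it changes this inner product by $O(g/M)$.

Now reveal the vetoing clusters one at a time. Any two choices at one step can be coupled so that the final sets differ by at most one exchange. The Doob martingale thus has $O(M)$ increments of size $O(g/M)$, and its variance is $O(g^2/M)=o(1/M)$.

*Main term.* We have shown that $d_k-\mathbb Ed_k$ equals $\langle u_k,\alpha\rangle$ plus a remainder with second moment $o(1/M)$, uniformly over $\mathcal F$. The terms $\langle u_k,\alpha\rangle$ are independent across $k$. By (1), their variances are at most $V_k/(4p_kq_k)$. This proves the risk bound.

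*Selection.* Take any sequence of mechanisms in $\mathcal F$, and pass to a subsequence on which each $\|P_k\alpha\|$ converges. If the limit is zero, then $\sqrt M\langle u_k,\alpha\rangle\to0$ in probability. Otherwise, the centered cluster means $x_c$ of $\alpha$ satisfy
$$\max_cx_c^2\Big/\sum_cx_c^2=O(B^2/\sqrt M)\to0 .$$
This condition implies asymptotic normality of a simple random sample mean when the sampling fraction stays away from 0 and 1 (Hájek, 1960). So $\sqrt M(\hat\Delta_{12}-\Delta_{12})$ converges to a centered normal law with variance at most $MR(q)$. The bound on the selection error follows. ∎

### A.2 Proof of Theorem 2

We construct a prior under which the information in an assignment is governed by $K$ numbers $s_k(Z)$. We then bound these numbers.

**Step 1: nearly orthogonal subspaces.** By low overlap, choose $\delta\to0$ such that $1+\sum_{l\ne k}\operatorname{tr}(P_kP_l)\le M\delta^3$ for each $k$. Consider the operator $\sum_{l\ne k}P_kP_lP_k$ on the range of $P_k$. Let $H_k$ be the span of its eigenvectors with eigenvalue at most $\delta^2$, and let $P'_k$ project onto $H_k$.

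The orthogonal complement of $H_k$ in the range of $A_k$ has dimension at most $M\delta$. Also, $\|P_lx\|\le\delta\|x\|$ for $x\in H_k$ and $l\ne k$. Define
$$s_k(Z)=\|P'_kZ\|\le\|P_kZ\|\le\tfrac12 .$$

**Step 2: the prior.** Fix a small $\kappa>0$. Put
$$\nu_k=(1-\kappa)V_k/4,\qquad T=\min\{\delta^{-1/2},B\},\qquad\omega^2=g/\sqrt M .$$
Then $T\to\infty$, $\omega=o(g)$ and $M\omega^2\to\infty$.

Let $\zeta_k$ be a centered Gaussian vector in the range of $A_k$ with independent orthonormal coordinates. These have variance $\nu_k$ in $H_k$ and $T\nu_k$ in its complement. Let $\theta_k\sim\mathcal N(g/(4K),\omega^2)$. Take all these variables independent, and set
$$\alpha=\sum_k\zeta_k,\qquad\Gamma=\sum_k\theta_kA_k-\frac g2I,\qquad\Lambda=0 .$$

With probability tending to one, this mechanism lies in $\mathcal F$ and has $\Gamma_{ii}\le0$. Indeed:

- With high probability every $\theta_k$ lies in $[0,g/(2K)]$. This gives the signs of $\Gamma$ and condition 2.
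- We have $\|P'_k\zeta_k\|^2=(1+o_P(1))M_k\nu_k$. The parts of the $\zeta_l$ outside $H_l$ have expected squared norm at most $TM\delta\nu_l=o(1)$. For $l\ne k$, we have $\mathbb E\|P_kP'_l\zeta_l\|^2\le\nu_l\operatorname{tr}(P_kP_l)=o(1)$. This gives condition 1.
- Each $\alpha_i$ is centered Gaussian with variance $O(T)$, so $\mathbb E\alpha_i^4=o(B^4)$. Markov's inequality gives condition 3.

By Proposition 1, $\mu=L\theta-(g/2)\vec1$, where $L_{kl}=\operatorname{tr}(P_kP_l)/(M_k-1)$. Low overlap gives $L\to I$.

We reveal to the experimenter each vector $\zeta_k+\theta_kA_kZ$. This can only help, since these vectors and $Z$ determine $Y$. Given $Z$, the $k$th vector is a Gaussian observation of $\theta_k$ with Fisher information at most
$$J_k=\frac{s_k(Z)^2+1/T}{\nu_k}.$$

**Step 3: from assignments to risk.** Suppose that, under the design, the distance from $s(Z)$ to a fixed closed set $\mathcal S\subset[0,\frac12]^K$ tends to zero in probability. Suppose also that
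$$\sum_k\frac{V_k}{4s_k^2}\ge R\quad\text{for all }s\in\mathcal S,\tag{3}$$
where $MR$ is a positive constant. We show that both conclusions of the theorem then hold with this $R$.

The $\theta_k$ have independent Gaussian posteriors, with variances at least
$$\frac1{J_k+\omega^{-2}}=\frac{\nu_k}{s_k^2+o(1)}.$$
Thus $\Delta_{kl}$ has a Gaussian posterior, whose variance $w_{kl}$ depends only on $Z$. Since $L\to I$, compactness and (3) imply that, with probability tending to one,
$$\frac1{K-1}\sum_{k<l}w_{kl}\ge(1-2\kappa)R .$$
Let $E$ be the event that this holds, that the mechanism lies in $\mathcal F$, and that all $\Gamma_{ii}\le0$. For a fixed $t>0$, set
$$W=\sum_{k<l}\frac{w_{kl}}{\sum_{a<b}w_{ab}}\min\Big\{\frac{(\hat\Delta_{kl}-\Delta_{kl})^2}{w_{kl}},\,t\Big\}.$$
Shifting a centered Gaussian makes its absolute value stochastically larger, so $\mathbb EW\ge\mathbb E\min\{\chi_1^2,t\}$. We also have $W\le t$. On $E$, the loss is at least $(1-2\kappa)RW$. The risk is therefore at least
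$$(1-2\kappa)R\,\big(\mathbb E\min\{\chi_1^2,t\}-t\,\mathbb P(E^c)\big).$$
Divide by $R$. Let $M\to\infty$, then $t\to\infty$, then $\kappa\to0$.

For selection, keep the prior on $\alpha$ and use the two priors
$$\theta=L^{-1}(m\pm D/2,\ m\mp D/2),\qquad m\sim\mathcal N(g/8,\omega^2).$$
They give $\Delta_{12}=\pm D$, and the mechanism again lies in the required class with probability tending to one.

Fix $Z$ and let $a=D(J_2-J_1)/(J_1+J_2)$. Under the positive sign write $m=m'+a$, and under the negative sign write $m=m'$. Reveal $m'$ as well. The two laws of the data are Gaussian with a common covariance. Their squared Mahalanobis distance is at most
$$\frac{a^2}{\omega^2}+\sum_{k=1}^2J_k\big[L^{-1}(a+D,\,a-D)\big]_k^2=\frac{4D^2}{J_1^{-1}+J_2^{-1}}+o(1).$$
Here we used $|a|\le D=O(M^{-1/2})$ and $J_k=O(M)$.

Any test between two such laws at distance $x$ has average error at least $\Phi(-x/2)$. With probability tending to one, $J_1^{-1}+J_2^{-1}\ge(1-2\kappa)R$. Letting $M\to\infty$ and then $\kappa\to0$ proves the selection bound.

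**Step 4: case (a).** Let $\xi_l\in\{\pm1\}^N$ be the cluster signs drawn for arm $l$. Then
$$Z-\tfrac12=\tfrac12\sum_lf_l\xi_l+n,$$
where $n$ is the fluctuation due to the assignment of units to arms. Given the signs, $n$ has mean zero and a covariance matrix of operator norm $O(1)$. Hence $\mathbb E\|P_kn\|^2=O(M/N)\to0$.

For $l\ne k$, equation (1) gives $\mathbb E\|P_k\xi_l\|^2=\operatorname{tr}(P_kP_l)/(M_l-1)\to0$. Therefore $s_k\le f_k/2+o_P(1)$, and (3) holds with $R=\sum_kV_k/f_k^2$.

**Step 5: case (b).** By Step 1, $\sum_kP'_k$ has operator norm at most $1+(K-1)\delta$. Since $\|Z-\frac12\|=\frac12$, every assignment satisfies $\sum_ks_k^2\le\frac14+o(1)$. The Cauchy–Schwarz inequality gives (3) with $R=(\sum_k\sqrt{V_k})^2$.

To compare this with $R^*$, use (2) to write $V_k=\lambda q_k^2/p_k$. Then $R^*=\lambda/(8\Pi^2)$. The AM–GM inequality with weights $2q_k$ gives $\sum_k\sqrt{V_k}\ge\frac12\sqrt\lambda\prod_kp_k^{-q_k}$. Hence
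$$R^*/R\le\tfrac12\prod_kp_k^{-2p_k}.$$
This is at most $e/2$, because $-p\log p\le1-p$. For $K=2$, concavity of $-p\log p$ shows that it is largest at $p_1=p_2=\frac34$, where it equals $32/27$.

**Step 6: case (c).** Take $q$ from (2) and any sequence of assignments $Z$. Let
$$X_k=\sqrt{p_kq_k}\,\frac{P_kZ}{\|P_kZ\|},$$
with $X_k=0$ if $P_kZ=0$. View these vectors as random variables by drawing a uniform unit. Then
$$\sum_k\sqrt{p_kq_k}\,s_k\le\Big\langle\sum_kX_k,\ Z-\tfrac12\Big\rangle\le\tfrac12\,\mathbb E\Big|\sum_kX_k\Big| .$$

Each event $\{X_k\le x\}$ is a union of clusters of $\mathcal C_k$. By asymptotic independence, every weak limit of $(X_1,\dots,X_K)$ has independent coordinates. The second moments are bounded, so the laws are tight, and the means and $\mathbb E|\sum_kX_k|$ pass to the limit. The limiting variances are at most $p_kq_k$. By Lemma 1, the right side above is at most $\rho_K\Pi/2+o(1)$, uniformly in $Z$.

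Put $x_k=s_k/(\Pi\sqrt{q_k/p_k})$. We may thus take $\mathcal S$ to be the set where $\sum_k2q_kx_k\le\rho_K$. On this set, (2) and Jensen's inequality give
$$\sum_k\frac{V_k}{4s_k^2}=R^*\sum_k\frac{2q_k}{x_k^2}\ge\frac{R^*}{\rho_K^2}.$$
Since $1.025^2<1.051$, the proof is complete. ∎

### A.3 Proof of Lemma 1

We take an extremal example, derive its first-order conditions, and apply Bessel's inequality to the absolute value of the sum. Notation in this subsection is local.

**Step 1: an extremal example.** Every nonzero $v\in[0,\infty)^K$ has a unique representation
$$v_k=h^2p_kq_k,\qquad h>0,\quad q_k\ge0,\quad\sum_kq_k=\tfrac12 .$$
Indeed, $q_k=\frac12\big(1-\sqrt{1-4v_k/h^2}\big)$. As $h^2$ increases from $4\max_kv_k$, the sum of these numbers decreases strictly from at least $\frac12$ to $0$.

Define $F(v)=h\Pi$. This function is continuous and homogeneous of degree $\frac12$. If only $v_k$ is positive, then $F(v)=\sqrt{v_k}$. If at least two coordinates are positive, then all $q_k<\frac12$, and $F$ is smooth by the implicit function theorem. Using
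$$dv_k=2hp_kq_k\,dh+h^2(2p_k-1)\,dq_k,\qquad\sum_kdq_k=0,$$
we obtain $\partial F/\partial v_k=\Pi/(hp_k)$. In particular, $F$ is nondecreasing in each coordinate.

Let $S=\sum_kX_k$. Let $\rho$ be the supremum of $\mathbb E|S|/F(v)$ over independent centered variables with variance vector $v\ne0$. It suffices to show that $\rho\le\rho_K$.

The supremum is attained. Normalize a maximizing sequence to have $\sum_kv_k=1$, and pass to weak limits. The means and $\mathbb E|S|$ converge by uniform integrability, and the variances can only decrease.

We may assume $\rho>1$. Then at least two variables in the maximizer are nonzero. Discard any zero variables and rescale so that $h=1$. From now on, $q$ refers to this maximizer. Put
$$r=\mathbb E|S|=\rho\Pi,\qquad d=\mathbb E\operatorname{sgn}S,\qquad v_k=p_kq_k,\qquad\sigma^2=\sum_kv_k .$$
Note that $r\le\sigma<1\le2\Pi$.

**Step 2: first-order conditions.** Let $\Psi_k(x)=\mathbb E|S-X_k+x|$. Replace $X_k$ by the constant $x$ with probability $t$, and then subtract $tx$ to restore mean zero. The variance changes by $t(x^2-v_k)+O(t^2)$. By convexity, the new value of $\mathbb E|S|$ is at least
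$$r+t\big(\Psi_k(x)-r-dx\big)-O(t^2).$$
By maximality, it is at most $r+t(r/p_k)(x^2-v_k)+O(t^2)$. Hence, for all real $x$,
$$\Psi_k(x)\le Q_k(x):=rp_k+dx+\frac r{p_k}x^2 .\tag{4}$$
Both sides have expectation $r$ at $x=X_k$, so equality holds there almost surely. As $\Psi_k$ grows only linearly, $X_k$ is bounded. Taking $x=\pm p_k$ in (4) and using $\Psi_k(x)\ge|x|$ gives
$$|d|\le2r-1.\tag{5}$$

Define $z_k\ge0$ by $\operatorname{Var}(X_k^2)=p_k^2v_kz_k^2$. The triangle inequality for standard deviations gives
$$\operatorname{Var}\mathbb E\big[|S|\ \big|\ X_k\big]=\operatorname{Var}Q_k(X_k)\ge v_k(rz_k-|d|)^2.\tag{6}$$

**Step 3: second-order coefficients.** Fix $k$ and put $c=r/p_k$. Let
$$H(x)=\mathbb E\big[(S-X_k)\,|S-X_k+x|\big].$$
Since $y|y|$ has derivative $2|y|$,
$$H(y)-H(x)=2\int_x^y\Psi_k-y\Psi_k(y)+x\Psi_k(x).$$

Suppose that equality holds in (4) at $x<y$. The tangents to $Q_k$ at these points are then supporting lines of the convex function $\Psi_k$. Consequently,
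$$\int_x^y(Q_k-\Psi_k)\le c\int_x^y\min\{(t-x)^2,(y-t)^2\}\,dt=\frac c{12}(y-x)^3,$$
and so
$$H(y)-H(x)\ge rp_k(y-x)-\frac c3(y^3-x^3)-\frac c6(y-x)^3 .$$
Multiply by $(y-x)/2$. The resulting inequality is symmetric in $x$ and $y$, so we can average it over two independent copies of $X_k$. We obtain
$$b_k:=\sum_{j\ne k}\mathbb E\big[|S|X_jX_k\big]\ge rp_kv_k-\frac c2\big(\mathbb EX_k^4+v_k^2\big)=rv_k\Big(p_k-q_k-\frac{p_kz_k^2}2\Big).\tag{7}$$

**Step 4: Bessel's inequality.** Choose numbers $0<\eta_k<2/p_k$, and let
$$G=\frac r2\sum_{j<k}(\eta_j+\eta_k)X_jX_k .$$
This variable is orthogonal to constants and to functions of a single $X_k$. Therefore
$$\sigma^2=\mathbb E|S|^2\ge r^2+\sum_k\operatorname{Var}Q_k(X_k)+2\mathbb E\big[|S|G\big]-\mathbb EG^2,$$
where $2\mathbb E[|S|G]=r\sum_k\eta_kb_k$.

Insert (6) and (7), and minimize over each $z_k$. For $0<a<1$, the minimum of $(x-|d|)^2-ax^2$ is $-ad^2/(1-a)$. Together with (5), this gives
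$$\sigma^2\ge C_1r^2-C_2(2r-1)^2,\tag{8}$$
where
$$C_1=1+\sum_k\eta_kv_k(p_k-q_k)-\frac14\sum_{j<k}(\eta_j+\eta_k)^2v_jv_k,\qquad C_2=\sum_k\frac{v_k\eta_kp_k}{2-\eta_kp_k}.$$

**Step 5: two variables.** Take $\eta_1=\eta_2=1/\Pi$. Since $q_1+q_2=\frac12$, we have $\Pi=\frac12+q_1q_2$ and
$$\sigma^2=2\Pi-\tfrac34,\qquad C_1=3-\frac1\Pi,\qquad C_2=\tfrac34 .$$
Inequality (8) becomes $(r-\Pi)(r-2\Pi)\ge0$. Since $r<2\Pi$, it follows that $r\le\Pi$. This proves the lemma for $K=2$.

**Step 6: any number of variables.** Take $\eta_k=1/p_k$, and put $s=\sum_kq_k^2\le\frac14$. Then $C_2=\sigma^2=\frac12-s$. Using $1/p_k\le1+2q_k$,
$$\sum_{j<k}(\eta_j+\eta_k)^2v_jv_k=\Big(\frac14-s\Big)+\Big(\sigma^2\sum_k\frac{q_k}{p_k}-s\Big)\le\frac12-\frac{3s}2-2s^2 .$$
Hence $C_1\ge\frac{11}8-\frac{13}8s+\frac12s^2$. Dividing (8) by $2r^2\sigma^2$ gives
$$\Big(\frac1r-1\Big)^2\ge\frac38\cdot\frac{1+s+\frac43s^2}{1-2s}\ge\frac38\big(1+1.5s+2.5s^2+3.5s^3\big)^2 .$$
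The last inequality holds coefficient by coefficient as a power series in $s$. Write $u=\sqrt s\le\frac12$. Since $r<1$ and $\sqrt{3/8}>0.612$,
$$\frac{1.025}r\ge1.6523+0.94u^2+1.568u^4+2.19u^6.\tag{9}$$

The function $(-\log(1-x)-x)/x^2$ is increasing, and each $q_k\le u$. Thus $-\log\Pi\le\frac12-\log(1-u)-u$. The power series of $e^{-u}/(1-u)$ begins $1+u^2/2+u^3/3$, and all its later coefficients are at most $3/8$. Using $\sqrt e<1.649$ and $u\le\frac12$,
$$\frac1\Pi\le1.649+0.825u^2+0.55u^3+1.238u^4.\tag{10}$$

Subtract (10) from (9), and apply the AM–GM inequality to each bracket:
$$\frac{1.025}r-\frac1\Pi\ge(0.0033+2.19u^6)+(0.115u^2+0.33u^4)-0.55u^3\ge(0.17+0.389-0.55)u^3\ge0 .$$
Therefore $r\le1.025\,\Pi$. ∎
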